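\documentclass[onecolumn,nofootinbib,notitlepage,tightenlines,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mycor}[mythm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}

\newcommand{\prlsection}[1]{\emph{#1}.---}
\newcommand{\W}{\mathsf{W}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\Hb}{H_b}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}_{\epsilon}^n}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Misaligned Polar Codes for More Capable Channels and Sources\\ at a Maximizing Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sutter and Renes stated that a polar code for a binary source $P_{X,Z}$ can be adapted to $P_{X,Y}$, with no loss of rate under successive cancellation decoding, if $P_{Y|X}$ is more capable than $P_{Z|X}$ and $P_X$ maximizes $I(X;Y)-I(X;Z)$. We disprove this: under these hypotheses almost all the indices stored for $Y$ can lie outside those stored for $Z$. We then bound the true loss. For any two binary-input channels it is at most a single-letter quantity $\kappa$ that vanishes exactly in the less noisy case, and it can be arbitrarily close to $\kappa$ in ratio, even under the hypotheses above. If these hypotheses hold and the maximum is $\Delta$, the worst loss over all binary polarizing kernels is $\Theta(\Delta\log^3(1/\Delta))$ as $\Delta\to0$. The matching example uses a kernel that depends on $\Delta$. For Ar{\i}kan's kernel we prove the lower bound $\Omega(\Delta\log(1/\Delta))$.
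\end{abstract}

\maketitle

A polar code \cite{arikan09,arikan10} is specified by a set of indices, namely those that a successive cancellation (SC) decoder can recover. Suppose that a bit $X$ is observed through one of two channels, $\W=P_{Y|X}$ or $\V=P_{Z|X}$, and that only the decoder knows which. The code designed for $\V$ also serves $\W$ if its index set is contained in the one for $\W$. The two sets are then called \emph{aligned}. Since they have no simple description, one would like to recognize alignment from a single use of the channels.

Sutter and Renes \cite{SR} gave two such criteria. Both can be expressed through the function
\begin{equation}
f(p):=I(X;Y)-I(X;Z),\qquad X\sim\mathrm{Bernoulli}(p).
\end{equation}
One is that $\W$ is \emph{less noisy} than $\V$, which is equivalent to concavity of $f$ \cite{vandijk}. This gives exact inclusion \cite[Theorem 10]{SR}. The other is that $\W$ is \emph{more capable} than $\V$ and that the input distribution, $\mathrm{Bernoulli}(p_0)$, maximizes $f$:
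\begin{equation}\label{eq:hyp}
0\le f(p)\le f(p_0)=:\Delta\qquad\text{for all }p\in[0,1].
\end{equation}
Here $\Delta$ is the secrecy capacity of the pair \cite{CK}. According to \cite[Theorem 7 and Corollary 9]{SR}, condition \eqref{eq:hyp} gives inclusion up to $o(n)$ indices at blocklength $n$.

In this article we show that the second criterion is false, and we quantify how much alignment \eqref{eq:hyp} does guarantee. Let $d$ be the limiting fraction of indices that are recoverable from $Z$ but not from $Y$. This is the rate that the code for $\V$ has to give up in order to serve both channels. The claim in \cite{SR} is that $d=0$. For binary inputs we prove the following.
\begin{enumerate}
\item Under \eqref{eq:hyp} and for Ar{\i}kan's kernel, $d/H(X|Y)$ can be arbitrarily close to its trivial maximum $1$ (Theorem~\ref{thm:counter}).
\item For every pair of channels and every kernel, $d$ is at most an explicit weighted integral $\kappa$ of the positive part of $f''$ (Theorem~\ref{thm:kappa}). Under \eqref{eq:hyp}, $\kappa=O(\Delta\log^3(1/\Delta))$ as $\Delta\to0$ (Theorem~\ref{thm:cube}).
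\item Under \eqref{eq:hyp} and for Ar{\i}kan's kernel, $d/\kappa$ can be arbitrarily close to $1$ while $d=\Omega(\Delta\log(1/\Delta))$ (Theorem~\ref{thm:arikan}). So no constant multiple of $\Delta$ bounds the loss.
\item Under \eqref{eq:hyp} and for a bidiagonal kernel of size $O(\log^3(1/\Delta))$, the loss can be $\Omega(\Delta\log^3(1/\Delta))$ (Theorem~\ref{thm:kernel}). So the third power is optimal among bounds that hold for all kernels.
\end{enumerate}
All our examples are symmetric channels with finite output alphabets and uniform input.

\prlsection{Previous work}
Hassani, Korada and Urbanke \cite{HKU} expressed the best common rate of two symmetric channels as a monotone limit, which in our notation is $I(X;Z)-d$. They showed that $d>0$ for the binary erasure channel (BEC) and the binary symmetric channel (BSC) of capacity $\frac12$. That pair is ordered by capability, but the uniform input minimizes $f$, so it does not satisfy \eqref{eq:hyp}. The less noisy criterion was found independently by \c Sa\c so\u glu and Wang \cite[Appendix A]{SW}, who also observed that polarization does not preserve the more capable order. Renes, Sutter and Hassani \cite{RSH} gave finite-level tests for alignment and nonalignment, and restated the second criterion as their Proposition 2.3. We know of no earlier counterexample to it. The universal schemes of \cite{HU,SW} avoid the loss by changing the construction and increasing the blocklength. Here the transform is a plain Kronecker power and only the index set may change, as in \cite{SR}.

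\prlsection{Structure}
Section~\ref{sec:prelim} writes $d$ as the total increase of a sequence of averages of $f$. Section~\ref{sec:counter} gives the counterexample and locates the gap in the earlier proof. The upper bounds are in Section~\ref{sec:upper}. Sections~\ref{sec:arikan} and~\ref{sec:kernel} contain the lower bounds for Ar{\i}kan's kernel and for larger kernels.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the binary and $\ln$ for the natural logarithm, and $\Hb$ for the binary entropy function. Let $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $v(p)=p(1-p)$. All channels have binary input and finite output alphabets. The vector $X^n$ is i.i.d.\ $\mathrm{Bernoulli}(p_0)$ with $0<p_0<1$, and $Y^n$, $Z^n$ are obtained from it by independent uses of $\W$ and $\V$.

\begin{mydef}
The pair $(\W,\V)$ is \emph{admissible at $p_0$ with gap $\Delta$} if \eqref{eq:hyp} holds.
\end{mydef}

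A \emph{kernel} is an invertible $\ell\times\ell$ matrix $K$ over $\mathbb F_2$ with $\ell\ge2$. For $n=\ell^k$ let $U^n=K^{\otimes k}X^n$ and
\begin{equation}
h_i(Y):=H(U_i|U^{i-1},Y^n),\qquad \D(X|Y):=\{i\le n: h_i(Y)\le\epsilon\},
\end{equation}
and likewise for $Z$. A source code stores the bits outside $\D$, and a code for a symmetric channel places its message inside $\D$. The kernel is \emph{polarizing} if, for every source and every fixed $\epsilon>0$, only $o(n)$ of the $h_i$ lie in $(\epsilon,1-\epsilon)$.

Let $K_\ell$ be the bidiagonal kernel
\begin{equation}
K_\ell\,x^\ell=(x_1\oplus x_2,\;x_2\oplus x_3,\;\dots,\;x_{\ell-1}\oplus x_\ell,\;x_\ell).
\end{equation}
Then $K_2$ is Ar{\i}kan's kernel, the one used in \cite{SR}. By \cite{KSU}, a kernel polarizes symmetric channels if no column permutation of its generator matrix $(K^{-1})^{T}$ is upper triangular. Sources reduce to this case through the symmetric channel $u\mapsto(u\oplus X,Y)$. The last row of $(K_\ell^{-1})^T$ consists of ones, so every $K_\ell$ is polarizing.

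For $0\le i\le n$ define
\begin{equation}
T_i^n:=H(X^n|U^i,Z^n)-H(X^n|U^i,Y^n),\qquad d_n:=\frac1n\sum_{i=1}^n\,(T_i^n-T_{i-1}^n)_+ .
\end{equation}
The chain rule gives $T_i^n-T_{i-1}^n=h_i(Y)-h_i(Z)$. The next statement is essentially \cite[Theorem 5]{HKU}.

\begin{myprop}\label{prop:limit}
The sequence $d_n$ is nondecreasing along $n=\ell^k$. Call its limit $d(K)$. If $K$ is polarizing, then for every fixed $\epsilon\in(0,1)$
\begin{equation}
\lim_{n\to\infty}\frac1n\,\bigl|\D(X|Z)\setminus\D(X|Y)\bigr|=d(K).
\end{equation}
For $K_2$ this also holds with $\epsilon=2^{-n^\beta}$, $0<\beta<\frac12$.
\end{myprop}
\begin{proof}
Let $N\le n$ be powers of $\ell$, and write $X^n$ row by row as an $N\times(n/N)$ array $\mathbf X$. Then $U^n$ is the array $A\mathbf XB^T$, where $A$ and $B$ are Kronecker powers of $K$. Its first $i$ rows are in bijection with those of $A\mathbf X$, whose columns are independent transforms of length $N$. Hence
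\begin{equation}\label{eq:refine}
\tfrac1n\,T^n_{in/N}=\tfrac1N\,T_i^N,
\end{equation}
and $d_n\ge d_N$ follows from subadditivity of $x_+$.

If $K$ is polarizing, replacing each $h_i$ by the indicator of $i\notin\D$ causes a total absolute change of $o(n)$. After this replacement $nd_n$ counts the set difference. The same replacement shows that $\D(X|Y)$ has limiting density $1-H(X|Y)$. For $K_2$ and $\epsilon=2^{-n^\beta}$, the sets are contained in those for $\epsilon=\frac12$ and have the same limiting densities \cite{arikan10,AT}. They therefore differ from them in $o(n)$ indices.
\end{proof}

For $K_2$, the bit $U_1$ is the parity of the whole block. Put $\theta_N:=T_1^N/N$. If $N_1<\dots<N_{2m}\le n$ are powers of two, the index intervals $(n/N_{2r},n/N_{2r-1}]$ are disjoint, so \eqref{eq:refine} gives
\begin{equation}\label{eq:parity}
d(K_2)\ge\sum_{r=1}^m\bigl(\theta_{N_{2r-1}}-\theta_{N_{2r}}\bigr).
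\end{equation}

We connect $T_i^n$ with $f$ by exchanging one output at a time. This telescoping goes back to \cite{CK}, and it also underlies Nair's proof of \cite[Proposition 5]{SR}.

\begin{myprop}\label{prop:hybrid}
Let $C_{ij}=(U^i,Y^{j-1},Z_{j+1}^n)$ and $\pi_{ij}=\Pr[X_j=1\,|\,C_{ij}]$. Then
\begin{equation}
T_i^n=\sum_{j=1}^n\E f(\pi_{ij}).
\end{equation}
For each $j$, the sequence $(\pi_{ij})_{i=0}^n$ is a martingale with $\pi_{0j}=p_0$ and $\pi_{nj}\in\{0,1\}$.
\end{myprop}
\begin{proof}
Given $X_j$, the outputs $(Y_j,Z_j)$ are independent of $(X^n,C_{ij})$. Therefore
\begin{align}
T_i^n&=\sum_j\bigl[H(X^n|C_{ij},Z_j)-H(X^n|C_{ij},Y_j)\bigr]\\
&=\sum_j\bigl[I(X_j;Y_j|C_{ij})-I(X_j;Z_j|C_{ij})\bigr]=\sum_j\E f(\pi_{ij}).
\end{align}
The information in $C_{ij}$ increases with $i$. It is independent of $X_j$ for $i=0$ and determines $X_j$ for $i=n$.
\end{proof}

\begin{myprop}[\cite{GNSW}]\label{prop:extreme}
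Let $\W$ be symmetric with capacity $1-\gamma$, and let $\Hb(\alpha)=\gamma$. Then $\BEC(\gamma)$ is more capable than $\W$, and $\W$ is more capable than $\BSC(\alpha)$.
\end{myprop}

Finally, let $\psi_a(p)=\Hb(p)+\Hb(a)-\Hb(p+a-2pa)$ be the entropy of a $\mathrm{Bernoulli}(p)$ input given the output of $\BSC(a)$. This function is concave, symmetric about $\frac12$, and zero at $0$ and $1$. We have $\psi_{1/2}=\Hb$. Differentiating twice and using $v(p+a-2pa)=v(a)+(1-4v(a))v(p)$ gives, for $a,p\in(0,1)$,
\begin{equation}\label{eq:psi}
-\ln2\cdot v(p)^2\,\psi_a''(p)=\Bigl(\frac1{v(p)}+\frac1{v(a)}-4\Bigr)^{-1}.
\end{equation}

\section{Nonuniversality for More Capable Sources and Channels}\label{sec:counter}

The indices stored for $Y$ have density $H(X|Y)$, so $d(K_2)\le H(X|Y)$ for any two channels. We show that \eqref{eq:hyp} does not improve this bound by any constant factor.

\begin{mythm}\label{thm:counter}
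For every $\eta\in(0,1)$ there are symmetric channels $\W$ and $\V$, with four and three outputs respectively, that are admissible at $p_0=\frac12$ and satisfy
\begin{equation}
d(K_2)\ge(1-\eta)H(X|Y)>0 .
\end{equation}
\end{mythm}
\begin{proof}
It suffices to obtain the factor $1-4\eta$ when $\eta\le\frac18$ is a power of $\frac12$. Let $\W$ act as $\BSC(a)$ with probability $\lambda$ and be noiseless otherwise, and let it report which case occurred. Then $H(X|Y)=\gamma:=\lambda\Hb(a)$. Define $\alpha<\frac12$ by $\Hb(\alpha)=\gamma$, and let $\V$ be $\BSC(\alpha)$ followed by $\BEC(\gamma)$.

By Proposition~\ref{prop:extreme}, $\W$ is more capable than $\BSC(\alpha)$, and hence than $\V$. Moreover
\begin{equation}
f(p)=\bigl[\gamma\Hb(p)-\lambda\psi_a(p)\bigr]+(1-\gamma)\psi_\alpha(p).
\end{equation}
The bracket is nonpositive because $\BEC(\gamma)$ is more capable than $\W$, and it vanishes at $p=\frac12$. The last term is largest at $p=\frac12$. So the pair is admissible.

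Take $a<\frac12$ and $\lambda<\eta$ such that $\Hb(a)$ and $\lambda$ are powers of $\frac12$. Then $N_1=\eta/\lambda$ and $N_2=\eta/\gamma$ are powers of two, and $N_1<N_2$. Write $e_Y(N)=\frac1NH(X_1\oplus\dots\oplus X_N|Y^N)$, and likewise for $Z$. Since $\theta_N=\Delta+e_Y(N)-e_Z(N)$, inequality \eqref{eq:parity} reads
\begin{equation}\label{eq:four}
d(K_2)\ge e_Y(N_1)+e_Z(N_2)-e_Y(N_2)-e_Z(N_1).
\end{equation}
If at least one use of $\W$ is noisy, the parity has conditional entropy at least $\Hb(a)$. If at least one output of $\V$ is erased, it has conditional entropy $1$. As $1-e^{-\eta}\ge\eta(1-\eta)$, we get
\begin{equation}
e_Y(N_1)\ge\frac{(1-e^{-\eta})\Hb(a)}{N_1}\ge(1-\eta)\gamma,\qquad
e_Z(N_2)\ge\frac{1-e^{-\eta}}{N_2}\ge(1-\eta)\gamma .
\end{equation}
For the other two terms, estimate the input parity by the output parity. The union bound and Fano's inequality give, with $x=\eta\Hb(a)$,
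\begin{align}
e_Y(N_2)&\le\frac{\Hb(N_2\lambda a)}{N_2}=\frac\gamma\eta\,\Hb\Bigl(\frac{\eta a}{\Hb(a)}\Bigr),\\
e_Z(N_1)&\le\frac{N_1\gamma+\Hb(N_1\alpha)}{N_1}=\gamma+\frac\gamma x\,\Hb\Bigl(\frac{x\alpha}{\Hb(\alpha)}\Bigr).
\end{align}
The arguments of $\Hb$ are at most $\frac12$, because $\Hb(y)\ge2y$ on $[0,\frac12]$.

Now $y/\Hb(y)\to0$ as $y\to0$. First fix $a$ so small that $e_Y(N_2)\le\eta\gamma$ for every $\lambda$. This fixes $x$. Then take $\lambda$, and with it $\alpha$, so small that $e_Z(N_1)\le(1+\eta)\gamma$. By \eqref{eq:four}, $d(K_2)\ge(1-4\eta)\gamma$.
\end{proof}

Together with Proposition~\ref{prop:limit}, this contradicts Theorem 7 and Corollary 9 of \cite{SR}, with $\epsilon=2^{-n^\beta}$. The gap is in the last step of the proof of that theorem. The preceding steps conclude that the bits stored for $Y$ have nearly full joint entropy given $Z^n$. But membership of $i$ in $\D(X|Z)$ is decided by conditioning on \emph{all} earlier bits, including those that are not stored, and this can make $U_i$ nearly deterministic.

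Proposition~\ref{prop:hybrid} shows what remains true. Condition \eqref{eq:hyp} gives $0\le T_i^n\le T_0^n$. In other words, $\sum h_i(Y)\le\sum h_i(Z)$ over every initial and every final segment of indices. Alignment asks for more, namely that $T_i^n$ be nonincreasing in $i$.

\section{Approximate Universality for Arbitrary Channels}\label{sec:upper}

We now bound the loss by the extent to which $f$ fails to be concave. The channels need not be symmetric and $p_0$ is arbitrary. Direct differentiation gives
\begin{equation}\label{eq:fisher}
\ln2\cdot f''=J_\V-J_\W,\qquad J_\W(p):=\sum_y\frac{(\W(y|1)-\W(y|0))^2}{(1-p)\W(y|0)+p\W(y|1)},
\end{equation}
where the sum runs over outputs that can occur. Since $H(X|Y)$ is concave in $p$, we have $0\le J_\W\le1/v$, and the same holds for $\V$. Define
\begin{equation}
\Gamma(p,x):=\min\{p,x\}-px,\qquad \kappa:=\int_0^1\Gamma(p_0,x)\,f''(x)_+\,dx .
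\end{equation}
The integral is finite because $\Gamma(p,x)\le v(x)$. It is zero exactly when $f$ is concave.

\begin{mythm}\label{thm:kappa}
For any two binary-input channels, any $p_0$, any kernel $K$ and any $n=\ell^k$,
\begin{equation}
\frac1n\sum_{i=1}^n\bigl(h_i(Y)-h_i(Z)\bigr)_+\le\kappa .
\end{equation}
In particular $d(K)\le\kappa$.
\end{mythm}
\begin{proof}
Let $g(p)=\int_0^1\Gamma(p,x)f''(x)_+\,dx$. This function is continuous on $[0,1]$, vanishes at both ends, and satisfies $g''=-(f'')_+$. Thus $g$ and $f+g$ are concave. By Proposition~\ref{prop:hybrid} and Jensen's inequality, both $G_i:=\sum_j\E g(\pi_{ij})$ and $T_i^n+G_i$ are nonincreasing in $i$. It follows that $(T_i^n-T_{i-1}^n)_+\le G_{i-1}-G_i$. Summing over $i$ gives $nd_n\le G_0-G_n=ng(p_0)=n\kappa$.
\end{proof}

The case $\kappa=0$ is the less noisy theorem of \cite{SR,SW}. To use \eqref{eq:hyp}, we must control $f''$ by the size of $f$. This is possible because $f$ is analytic.

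\begin{mythm}\label{thm:cube}
Let $0<\Delta\le\frac14$ and suppose that $|f|\le\Delta$ on $[0,1]$, as is the case for an admissible pair with gap $\Delta$. Then for every kernel $K$
\begin{equation}
d(K)\le\kappa\le45\,\Delta\,\lceil\log(1/\Delta)\rceil^3 .
\end{equation}
\end{mythm}
\begin{proof}
Let $\nu=\lceil\log(1/\Delta)\rceil\ge2$. On the strip $0<\re z<1$ the denominators in \eqref{eq:fisher} have positive real part, and $|J_\W(z)|\le J_\W(\re z)$. So $f$ extends holomorphically to the strip, with $|f''(z)|\le2/(v(\re z)\ln2)$.

Fix $p\in(0,1)$, write $v=v(p)$, and expand $q(w):=f(p+vw/4)=\sum_kq_kw^k$. For $|w|\le2$ the point $z=p+vw/4$ satisfies $v(\re z)\ge v/2$. Hence $|q''(w)|\le v/(4\ln2)<\frac14$, and Cauchy's estimate gives $|q_k|\le2^{-k}$ for $k\ge2$. The Taylor polynomial $P$ of degree $\nu$ therefore satisfies $|P|\le\Delta+2^{-\nu}\le2\Delta$ on $[-1,1]$.

Bernstein's inequality states that differentiation multiplies the supremum norm of a trigonometric polynomial of degree at most $\nu$ by at most $\nu$. Applying it twice to $P(\sin\vartheta)$ and setting $\vartheta=0$ yields $|P''(0)|\le2\Delta\nu^2$. This means that $|f''(p)|\le32\Delta\nu^2/v(p)^2$.

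We use this bound on $[\Delta,1-\Delta]$, and $f''\le1/(v\ln2)$ elsewhere. Since $\Gamma(p_0,x)\le v(x)$,
\begin{equation}
\kappa\le\frac{2\Delta}{\ln2}+32\Delta\nu^2\int_\Delta^{1-\Delta}\frac{dx}{v(x)}
\le\frac{2\Delta}{\ln2}+64\ln2\cdot\Delta\nu^3\le45\Delta\nu^3 .\qedhere
\end{equation}
\end{proof}

Thus the modification proposed in \cite{SR}, which additionally stores or freezes the indices in $\D(X|Z)\setminus\D(X|Y)$, costs at most $\kappa=O(\Delta\log^3(1/\Delta))$ in asymptotic rate. The next two sections show how far these bounds can be improved.

\section{Lower Bounds for Ar{\i}kan's Kernel}\label{sec:arikan}

Our examples are small perturbations of a common BSC. The perturbation determines the shape of $f$. The BSC determines the points at which the transform evaluates $f$.

Let $\tau=(\tau_a)$ be finitely many real weights indexed by $a\in(0,1)$. Put $\|\tau\|=\sum_a|\tau_a|$ and $\varphi=\sum_a\tau_a\psi_a$. Fix $\alpha\in(0,\frac12)$ and $\sigma>0$ with $\sigma\|\tau\|<1$. Let $\V$ choose one of the following modes independently of its input, and report the choice:
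\begin{itemize}
\item $\BSC(\alpha)$, the \emph{base mode}, with probability $1-\sigma\|\tau\|$;
\item $\BSC(a)$ with probability $\sigma(\tau_a)_+$, for each $a$;
\item the noiseless channel with the remaining probability.
\end{itemize}
Define $\W$ in the same way with $(\tau_a)_-$ in place of $(\tau_a)_+$. Both channels are symmetric, and $f=\sigma\varphi$.

\begin{myprop}\label{prop:dilute}
Suppose that $0\le\varphi\le\varphi(\frac12)=:M$. Then $(\W,\V)$ is admissible at $p_0=\frac12$ with gap $\Delta=\sigma M$. Let $\pi^\alpha_{ij}$ be the probability that $X_j=1$, given $U^i$ and independent $\BSC(\alpha)$ observations of all the inputs other than $X_j$. For every kernel,
\begin{equation}
\Bigl|\frac{T_i^n}{\sigma}-\sum_{j=1}^n\E\varphi(\pi_{ij}^\alpha)\Bigr|\le n^2\|\tau\|\Delta .
\end{equation}
\end{myprop}
\begin{proof}
Admissibility follows from $f=\sigma\varphi$. Consider the event that all $n-1$ outputs in $C_{ij}$ come from the base mode. It is determined by $C_{ij}$, is independent of $X^n$, and fails with probability at most $n\sigma\|\tau\|$. Conditioned on this event, $\pi_{ij}$ has the law of $\pi^\alpha_{ij}$. Thus $|\E\varphi(\pi_{ij})-\E\varphi(\pi^\alpha_{ij})|\le n\sigma\|\tau\|M$. Sum over $j$ and apply Proposition~\ref{prop:hybrid}.
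\end{proof}

\begin{mythm}\label{thm:arikan}
For every $\eta>0$ there are $c,\Delta_0>0$ with the following property. For each $\Delta\in(0,\Delta_0]$, some pair of symmetric channels is admissible at $p_0=\frac12$ with gap $\Delta$ and satisfies
\begin{equation}
d(K_2)\ge(1-\eta)\,\kappa\qquad\text{and}\qquad d(K_2)\ge c\,\Delta\log(1/\Delta).
\end{equation}
\end{mythm}
\begin{proof}
We make $\varphi$ close to a triangle wave in $\ln v(p)$, and sample its peaks and troughs with parities of different lengths.

\emph{Construction.} Fix $L\ge60$ with $(L-28)/(L+3)\ge1-\eta$. Let $m=\lfloor\ln(1/\Delta)/(8L)\rfloor$, which is positive for small $\Delta$. Choose $u_0<\dots<u_{2m+1}=\ln\frac14$ so that the first and last gaps are $L+25$ and all the others are $L$. Put $c_r=e^{u_r}$. Then $\ln(1/c_0)=\ln4+(2m+1)L+50$, so
\begin{equation}\label{eq:small}
\Delta\le e^{-8mL}\le c_0^2/8 .
\end{equation}
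Let $b_0=1$ and $b_r=2(-1)^r$ for $1\le r\le2m$. For $0\le r\le2m$ define $a_r\in(0,\frac12)$ by $1/v(a_r)-4=1/c_r$, and set $\tau_{a_r}=b_r\ln2/c_r$. Then $\|\tau\|\le1/c_0$. By \eqref{eq:psi}, with $v=v(p)$,
\begin{equation}
-\varphi''(p)=\frac{R(v)}{v^2},\qquad R(v):=\sum_{r=0}^{2m}b_rs_r,\qquad s_r:=\frac v{v+c_r}.
\end{equation}
The $s_r$ decrease with $r$, and $R=\sum_{r=0}^{2m-1}(-1)^r(s_r-s_{r+1})+s_{2m}$. It follows that
\begin{equation}\label{eq:R}
|R|\le s_0\le1,\qquad R\ge s_0-2s_1,\qquad R\ge2s_{2m}-1 .
\end{equation}
In particular $R\ge0$ for $v\le c_1/2$ and for $v\ge c_{2m}$.

\emph{Shape of $\varphi$.} Since $\varphi(0)=0$ and $\varphi'(\frac12)=0$, we have for $p\le\frac12$
\begin{equation}
\varphi(p)=\int_0^{1/2}\min\{p,x\}\,\frac{R(v(x))}{v(x)^2}\,dx .
\end{equation}
The range $x>p$ contributes at most $4p\int_p^{1/2}x^{-2}dx\le4$ in absolute value. For $x<p$ we use
\begin{equation}\label{eq:change}
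\frac{x}{v(x)^2}=\frac{v'(x)}{v(x)}+\frac{3-2x}{(1-x)^2},\qquad\int_0^{1/2}\frac{3-2x}{(1-x)^2}\,dx=1+2\ln2<3 .
\end{equation}
So $\varphi(p)$ is within $7$ of $\int_0^{v(p)}R(y)\,dy/y=\sum_rb_r\ln(1+e^{u-u_r})$, where $u=\ln v(p)$. Replacing $\ln(1+e^{u-u_r})$ by $(u-u_r)_+$ changes this sum by at most $2\sum_re^{-|u-u_r|}\le4/(1-e^{-L})<5$. Therefore
\begin{equation}\label{eq:wave}
|\varphi(p)-\Lambda(\ln v(p))|\le12,\qquad\Lambda(u):=\sum_{r=0}^{2m}b_r(u-u_r)_+ .
\end{equation}
The function $\Lambda$ vanishes up to $u_0$ and then has slopes $+1,-1,\dots,+1$. For $1\le r\le 2m$, its value at $u_r$ is $L+25$ if $r$ is odd and $25$ if $r$ is even. At $u_{2m+1}$ it is $L+50$.

\emph{Admissibility.} By \eqref{eq:wave}, $M=\varphi(\frac12)$ lies in $[L+38,L+62]$. Where $v\le c_{2m}$ we have $\varphi\le L+37<M$. Where $v\ge c_{2m}$ the function $\varphi$ is concave and symmetric, so again $\varphi\le M$. Where $v\ge c_1/2$ we have $\varphi\ge13$. On each of the two remaining end intervals, $\varphi$ is concave with nonnegative boundary values. Thus $0\le\varphi\le M$, and Proposition~\ref{prop:dilute} applies with $\alpha=c_0$ and $\sigma=\Delta/M$.

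\emph{Upper bound on $\kappa$.} By \eqref{eq:R}, $R_-\le(s_0-R)/2=\sum_{r=1}^m(s_{2r-1}-s_{2r})$. Each summand has integral $L$ against $dv/v$ on $(0,\infty)$. Symmetry and \eqref{eq:change} give
\begin{equation}\label{eq:kup}
\kappa=\sigma\int_0^{1/2}\frac{x\,R(v(x))_-}{v(x)^2}\,dx\le\sigma(mL+3).
\end{equation}

\emph{Lower bound on $d(K_2)$.} At blocklength $N$, the parity $U_1$ and the other $N-1$ observations show $X_j$ through $N-1$ copies of $\BSC(\alpha)$ in series. Hence $v(\pi^\alpha_{1j})$ always equals
\begin{equation}
w_N:=\tfrac14\bigl(1-(1-2\alpha)^{2(N-1)}\bigr).
\end{equation}
We have $w_2<c_0$. Concavity in $N-1$ gives $w_{2N}\le3w_N$ for $N\ge2$. For $N\ge2/\alpha$ we have $w_N\ge(1-e^{-4})/4>c_{2m}$. So for $1\le r\le2m$ there is a power of two $N_r\le4/c_0$ with $c_r\le w_{N_r}\le3c_r$, and these $N_r$ are strictly increasing.

By \eqref{eq:small}, $N_r\|\tau\|\Delta\le\frac12$. Proposition~\ref{prop:dilute} and \eqref{eq:wave} now give
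\begin{equation}
|\theta_{N_r}/\sigma-\Lambda(u_r)|\le\tfrac12+12+\ln3<14 .
\end{equation}
By \eqref{eq:parity}, $d(K_2)\ge\sigma m(L-28)$. Comparison with \eqref{eq:kup} proves the first claim. Since $\Delta\le\sigma(L+62)$ and $L\ge60$, we also get $d(K_2)\ge m\Delta/4$, which proves the second.
\end{proof}

\section{A Matching Lower Bound for Larger Kernels}\label{sec:kernel}

To gain two more logarithms we change both ingredients. The function $f$ will oscillate on a scale $1/m$ in the log-likelihood ratio
\begin{equation}
t(p):=\ln\frac{1-p}p,
\end{equation}
and the kernel will make this ratio perform a random walk with step $1/m$. Such a walk needs about $m^3$ steps to leave $[-m,m]$, and each step takes it from a peak of $f$ to a trough or back. We first show that suitable oscillations can be realized by channels. The method is Stieltjes inversion in the variable $\cosh t$.

\begin{myprop}\label{prop:realize}
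There is an absolute constant $C$ with the following property. Let $F$ be an even entire function, real on $\mathbb R$, with $|F(z)|\le Be^{-2|\re z|}$ for $|\im z|\le5$. For every $\eta>0$ there are finitely many weights $\tau$ with $\|\tau\|\le CB+\eta$ and
\begin{equation}
\sum_a\tau_a\psi_a(p)=F(t(p))+\rho(p)\qquad(0<p<1),
\end{equation}
where $\rho$ is concave, symmetric about $\frac12$, and satisfies $0\le\rho\le2\eta$.
\end{myprop}
\begin{proof}
Write $t=t(p)$ and $v=v(p)$. Then $1/v=2+2\cosh t$ and $v^2\frac{d^2}{dp^2}F(t)=F''(t)+\tanh(t/2)F'(t)$. Consider
\begin{equation}
Q(z):=-\ln2\,\bigl[F''(z)\sinh z+F'(z)(\cosh z-1)\bigr].
\end{equation}
This function is entire, odd and real on $\mathbb R$. Cauchy's estimates give $|Q(z)|=O(Be^{-|\re z|})$ for $|\im z|\le\pi$.

For real $t\ne0$, integrate $Q(z)/(\cosh z-\cosh t)$ around the strip $|\im z|\le\pi$. The only poles are $\pm t$, each with residue $Q(t)/\sinh t$. On the boundary, $\cosh(s\pm i\pi)=-\cosh s$ and the values $Q(s\pm i\pi)$ are complex conjugates. The residue theorem gives
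\begin{equation}\label{eq:stieltjes}
-\ln2\cdot v^2\frac{d^2}{dp^2}F(t)=\frac{Q(t)}{\sinh t}=\int_{\mathbb R}\frac{\mu(s)\,ds}{2(\cosh s+\cosh t)},\qquad\mu(s):=\frac{\im Q(s+i\pi)}\pi ,
\end{equation}
and $\int|\mu|\le CB$. By continuity the identity extends to $t=0$.

Let $a(s)=1/(1+e^s)$. By \eqref{eq:psi}, $-\ln2\cdot v^2\psi_{a(s)}''(p)=1/(2\cosh s+2\cosh t)$. So $F(t(p))$ and $\int\psi_{a(s)}(p)\mu(s)\,ds$ have the same second derivative on $(0,1)$. Both tend to zero at the endpoints, so they are equal.

It remains to discretize. The quantity
\begin{equation}
-\ln2\cdot v\,\psi_{a(s)}''(p)=\frac{1+\cosh t}{\cosh s+\cosh t}
\end{equation}
lies in $[0,1]$ and is $1$-Lipschitz in $s$, for every $t$. Discard the far tails of $\mu$ and move the remaining mass to a fine finite grid. This does not increase the total variation. It changes the integral by a symmetric function $e(p)$ that vanishes at $0$ and $1$, and we can arrange that $|e''|\le\eta/(v\ln2)=-\eta\Hb''$. Then $\eta\Hb\pm e$ are both concave, and hence nonnegative. Adding the weight $\eta$ at $a=\frac12$ gives the claim with $\rho=\eta\Hb+e$.
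\end{proof}

The kernel we use is $K_\ell$. A single level of it is one of the building blocks of \cite[Section III]{SW}, where it is combined differently in order to obtain universality.

\begin{mythm}\label{thm:kernel}
There are absolute constants $c,\Delta_0>0$ with the following property. For each $\Delta\in(0,\Delta_0]$ there are an $\ell\le\log^3(1/\Delta)$ and a pair of symmetric channels, admissible at $p_0=\frac12$ with gap $\Delta$, such that
\begin{equation}
d(K_\ell)\ge c\,\Delta\log^3(1/\Delta).
\end{equation}
\end{mythm}
\begin{proof}
Let $m=\lfloor\ln(1/\Delta)/20\rfloor$ and $\ell=m^3$. Throughout, $m$ is large and $o(1)$ refers to $m\to\infty$. Define
\begin{equation}
\chi(z):=\frac1{\sqrt\pi}\int_{-m}^me^{-(z-s)^2}ds,\qquad F(z):=\chi(z)\,\frac{1+\cos(\pi mz)}2 .
\end{equation}
Both functions are even and entire. On the real line $0\le F\le F(0)\le1$, and $\chi=1-o(1)$ uniformly on $[-3m/4,3m/4]$.

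For $x\in\mathbb R$ and $|s|\le m$ we have $(x-s)^2\ge2|x|-2m-1$. So for $|\im z|\le5$,
\begin{equation}
|F(z)|\le e^{25}\cdot2m\,e^{2m+1-2|\re z|}\cdot e^{5\pi m}\le e^{18m}e^{-2|\re z|}.
\end{equation}
Proposition~\ref{prop:realize} with $\eta=1/m$ yields weights with $\|\tau\|\le e^{19m}$ and $\varphi(p)=F(t(p))+\rho(p)$, where $0\le\rho\le2/m$. Both summands are nonnegative and largest at $p=\frac12$, and $M=\varphi(\frac12)=1+o(1)$. Apply Proposition~\ref{prop:dilute} with $\sigma=\Delta/M$ and $\alpha=1/(1+e^{1/m})$. The pair is admissible with gap $\Delta$. At blocklength $n=\ell$, the error term in that proposition is at most $m^6e^{-m}\le1$.

We now compute $\pi_{ij}^\alpha$ for $i<\ell$. The bits $U^i$ reveal $X_1,\dots,X_{i+1}$ up to a common flip, and nothing else. For $j>i+1$ this leaves $\pi_{ij}^\alpha=\frac12$. For $j\le i+1$, the other positions in this group provide $i$ independent $\BSC(\alpha)$ observations of $X_j$. Up to sign, $t(\pi_{ij}^\alpha)$ is then a sum $S_i$ of $i$ independent steps, each equal to $1/m$ with probability $1-\alpha$ and to $-1/m$ otherwise. Writing $\tilde\varphi(t(p))=\varphi(p)$, which is an even function, we obtain
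\begin{equation}\label{eq:walk}
\bigl|T_i^\ell/\sigma-(i+1)\,\E\tilde\varphi(S_i)-(\ell-i-1)M\bigr|\le1 .
\end{equation}

The integer $mS_i$ has the parity of $i$. Thus $F(S_i)=0$ for odd $i$ and $F(S_i)=\chi(S_i)$ for even $i$. The mean of $S_i$ is $\frac im\tanh\frac1{2m}\in[0,m/2]$, and its variance is at most $i/m^2\le m$. Chebyshev's inequality gives $\Pr[|S_i|>3m/4]\le16/m$, so $\E\chi(S_i)=1-o(1)$ uniformly in $i<\ell$. For even $i$ with $2\le i<\ell$, \eqref{eq:walk} now gives
\begin{equation}
\frac{T_i^\ell-T_{i-1}^\ell}\sigma\ge(i+1)(1-o(1))-\frac{2i}m-M-2 .
\end{equation}
The sum of the right-hand side over these $i$ is $(\frac14-o(1))\ell^2$. By Proposition~\ref{prop:limit},
\begin{equation}
d(K_\ell)\ge d_\ell\ge\bigl(\tfrac14-o(1)\bigr)\sigma\ell=\bigl(\tfrac14-o(1)\bigr)\Delta m^3 .\qedhere
\end{equation}
\end{proof}

Combining Theorems~\ref{thm:cube} and~\ref{thm:kernel} gives the order of the best kernel-independent guarantee.

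\begin{mycor}
As $\Delta\to0$, the supremum of $d(K)$ over all binary polarizing kernels $K$ and all admissible pairs of binary-input channels with gap $\Delta$ is $\Theta(\Delta\log^3(1/\Delta))$.
\end{mycor}

\section{Discussion}

The two criteria of \cite{SR} constrain different features of $f$. The less noisy order fixes the sign of $f''$, which makes $T_i^n$ monotone in $i$. Condition \eqref{eq:hyp} only confines $f$, and with it $T_i^n/n$, to the interval $[0,\Delta]$. The loss in rate is the total increase of $T_i^n/n$, and our examples make this sequence rise and fall many times. Analyticity of $f$ limits the total increase to $O(\log^3(1/\Delta))$ times the length of the interval.

The losses in our examples are large compared with $H(X|Y)$, $\kappa$ or $\Delta$, but they are small in absolute terms. They concern SC decoding only, and do not affect the statements of \cite{SR} about less noisy channels or optimal decoding. Our upper bounds apply to a given pair of channels. We do not claim that one index set achieves them for all admissible $\W$ at once.

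For Ar{\i}kan's kernel the bound $d\le\kappa$ has the best possible constant, but we have not determined the exact dependence on $\Delta$. The worst case lies between the orders $\Delta\log(1/\Delta)$ and $\Delta\log^3(1/\Delta)$. By Theorem~\ref{thm:kernel}, any improvement in the order of the upper bound must use a property of $K_2$ that does not hold uniformly for the kernels $K_\ell$.

\end{document}
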